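# Measuring the Observation Space Error of Nonconvex Variational Data Assimilation under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis produced by variational data assimilation can jump where the minimizer of the cost function is not unique. We show by examples that these jumps can bias the usual error estimate, based on the influence matrix, by an amount proportional to the number $N$ of observations. We prove that the squared error actually incurred in observation space can nevertheless be measured. It suffices to repeat the global minimization once with slightly perturbed observations and to compare the two minimal costs. We assume a quadratic observation term, Gaussian observation errors with known and bounded covariance, and a minimal cost of order at most $N$ for noise free data. The model and the observation operator are otherwise arbitrary, and the model need not be correct. For fixed $\eta>0$ and a suitable perturbation size, the estimate misses by more than $\eta N$ with probability $O(\log N/\sqrt N)$. For small $\eta$, no method achieves a better order uniformly over such problems. A nonconstructive argument gives the same order for every measurable assimilation scheme whose residual has norm $O(\sqrt N)$.

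**Key words.** data assimilation, value function, envelope theorem, degrees of freedom, loss estimation

**AMS subject classifications.** 37N35, 62C20, 86A22, 93E10

## 1. Introduction.

Four-dimensional variational data assimilation (4DVar) reconstructs a trajectory of a dynamical model by minimizing the combined misfit to the model and to a series of observations. The minimizer is called the *analysis*. To compare models, or to tune the weights in the cost function, one needs to know how accurate the analysis is. Its distance from the observations does not tell us, since it has been fitted to their errors.

The established remedy is to correct this distance by the sensitivity of the analysis to the observations. This is Stein's formula [18]. The sensitivity is the trace of the *influence matrix*, known in meteorology as the degrees of freedom for signal [6]. Bröcker and Szendro [5] use a sensitivity correction to assess and tune assimilation schemes, and [11] treats schemes with linear error feedback. Bellec and Zhang [2] prove that for Lipschitz estimators, which include least squares with convex penalties, Stein's formula tracks the error incurred on the data at hand.

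For nonlinear models the analysis need not even be continuous. Bröcker [4] showed, under smoothness and nondegeneracy hypotheses, that the minimizer of weakly constrained 4DVar is unique exactly where the value function is differentiable. He deduced uniqueness for almost all initial conditions, and he showed that corners of the value function do occur. When the observations are varied across such a corner, the analysis jumps, and no derivative computed at the data registers this. The resulting defect in Stein's formula has been studied in statistics, particularly for subset selection [13, 20].

Perturbations of finite size can register jumps. They have a long history [3, 9, 21], including in data assimilation [8]. The closest results we know are those of Tian [19], who treats linear estimators after model selection under further conditions, and of Oliveira, Lei, and Tibshirani [15]. The latter estimate without bias the *expected* error of an arbitrary procedure at an *increased* noise level, and they bound the effect of the increase. Neither work gives, for general nonconvex problems, the error of the analysis computed from the actual data. That error need not be close to its expectation, and a perturbed analysis may lie in a different valley of the cost function.

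To state the problem, collect all scalar observations in the assimilation window into a vector $y\in\mathbb R^N$. After the observation weights have been absorbed into $y$ and the observation operator, the cost function reads

$$A(\mathbf x;y)=\tfrac12|y-H(\mathbf x)|^2+P(\mathbf x),\qquad \mathbf x\in X. \tag{1}$$

In weakly constrained 4DVar, $X$ is the set of trajectories $\mathbf x=(x_1,\dots,x_n)$, and

$$H(\mathbf x)=(h_k(x_k))_{k=1}^n,\qquad P(\mathbf x)=\tfrac12\sum_{k=1}^nu_k^TB_ku_k,\qquad u_k=x_k-f_k(x_{k-1}).$$

Background terms and other running costs can be included in $P$. In strongly constrained 4DVar, $X$ is the set of exact orbits. For a global minimizer $\mathbf x^*$ we write

$$V(y)=A(\mathbf x^*;y),\qquad \hat y=\hat y(y)=H(\mathbf x^*),\qquad r=y-\hat y.$$

Thus $V$ is the *value function*, regarded here as a function of the observations, and $r$ is the *residual*.

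**Problem 1 (analysis error).** *Suppose that $y=\mu+\varepsilon$, where $\mu$ is the unknown truth and $\varepsilon$ is Gaussian with mean zero and known covariance $R$. Estimate from $y$ the analysis error*

$$L=|\hat y-\mu|^2.$$

Up to the known constant $\operatorname{tr}R$, this is the mean square misfit of the analysis to an independent repetition of the observations.

Our solution is as follows. Choose a small $s>0$, simulate an independent copy $\varepsilon'$ of $\varepsilon$, and put

$$y'=y+\delta\varepsilon',\qquad \delta=\sqrt{2s+s^2},$$

$$\hat L=|r|^2+(1+s)\operatorname{tr}R-\frac2s\bigl(V(y')-V(y)\bigr). \tag{2}$$

In section 2 we assume that $R\le I$ and $V(\mu)=O(N)$, and prove that $(\hat L-L)/N\to0$ in mean whenever $N^{-1}\ll s\ll N^{-1/2}$ (Theorem 2.4). The bounds are uniform over all models and all truths satisfying these assumptions. They involve no convexity, smoothness, or stability, and they do not depend on the state dimension. A suitable $s$ makes the probability of missing $L$ by more than $\eta N$ at most of order $\log N/\sqrt N$ (Corollary 2.5). In section 3 we show that this order, including the logarithm, is optimal for small $\eta$ (Theorem 3.1). Section 4 contains two examples in which the influence matrix gives an estimate with a bias of order $N$. In section 5 we show that an estimate with the optimal order of failure probability exists for any measurable scheme with residual $O(\sqrt N)$, although we have no formula for it (Theorem 5.1).

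## 2. Estimation of the analysis error.

Throughout, $N\ge2$. We work under three hypotheses.

**Hypothesis 1.** *The maps $H:X\to\mathbb R^N$ and $P:X\to[0,\infty)$ are such that (1) has a global minimizer for every $y$. Minimizers are selected so that $\hat y$ is a Borel function of $y$.*

For weakly constrained 4DVar, conditions for existence are given in [4, Proposition 2.2].

**Hypothesis 2.** *We have $y=\mu+\varepsilon$ with $\mu\in\mathbb R^N$ fixed and $\varepsilon\sim\mathcal N(0,R)$, where $R$ is known, positive definite, and satisfies $R\le I$.*

The bound on $R$ is a choice of units. If observations are weighted with their inverse error covariance, then $R=I$. A random truth or background which is independent of $\varepsilon$ can be handled by conditioning.

**Hypothesis 3.** *For some constant $K$ we have $V(\mu)\le KN$.*

This holds if $\mu=H(\mathbf x)$ for a trajectory with $P(\mathbf x)\le KN$. It can also be checked against the data. Indeed, $\sqrt{2V}$ is an infimum of 1-Lipschitz functions, so

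$$\bigl|\sqrt{2V(y)}-\sqrt{2V(\mu)}\bigr|\le|y-\mu|. \tag{3}$$

In this section $C$ and $c$ denote positive constants which depend only on $K$ and may change from line to line. The $L^q$ norm of a random variable is written $\|\cdot\|_q$. Put $\Gamma=R^{1/2}$, so that $\varepsilon=\Gamma z$ and $\varepsilon'=\Gamma z'$ with independent standard normal vectors $z,z'$.

Expanding $|r|^2=|\varepsilon-(\hat y-\mu)|^2$ gives

$$L=|r|^2-|\varepsilon|^2+2\Omega,\qquad \Omega:=\langle\varepsilon,\hat y-\mu\rangle. \tag{4}$$

Since $|\varepsilon|^2$ is close to $\operatorname{tr}R$, the difficulty lies in $\Omega$. The envelope theorem, which underlies the uniqueness criterion in [4], identifies $\Omega$ as a slope. We need a version that remains valid at corners.

**Lemma 2.1.** *For $w\in\mathbb R^N$ put*

$$g(w)=\tfrac12|\Gamma w|^2-V(\mu+\Gamma w),\qquad p(w)=\Gamma\bigl(\hat y(\mu+\Gamma w)-\mu\bigr).$$

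*Then $g$ is convex, $p(w)$ is a subgradient of $g$ at $w$, and $|p(w)|\le\sqrt{2KN}+2|w|$.*

*Proof.* Expanding the square in (1), we find

$$g(w)=\max_{\mathbf x\in X}\bigl\{\langle\Gamma w,H(\mathbf x)-\mu\rangle-A(\mathbf x;\mu)\bigr\}. \tag{5}$$

This is a maximum of affine functions of $w$, attained at every minimizer for the data $\mu+\Gamma w$. The first two claims follow. For the third, use $|\hat y(y)-y|\le\sqrt{2V(y)}$ together with (3). ∎

So $\Omega=\langle z,p(z)\rangle$ is a slope at $t=1$ of the convex function $t\mapsto g(tz)$. We cannot evaluate this function, because that would require amplifying the unknown error $\varepsilon$. Adding fresh noise, however, amounts to an amplification followed by a small rotation, and the rotation hardly affects the value function. Put

$$z_\theta=z\cos\theta+z'\sin\theta,\qquad \dot z_\theta=-z\sin\theta+z'\cos\theta.$$

For each $\theta$ these are independent standard normal vectors. The following argument is due to Maurey and Pisier [16].

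**Lemma 2.2.** *Let $F:\mathbb R^N\to\mathbb R$ be locally Lipschitz, with $|\nabla F(w)|\le b(\sqrt N+|w|)$ almost everywhere. Then for $\theta\ge0$ and $2\le q\le N$,*

$$\|F(z_\theta)-F(z)\|_q\le Cb\,\theta\sqrt{qN},\qquad \|F(z)-\mathbb EF(z)\|_q\le Cb\sqrt{qN}.$$

*Proof.* By mollification and Fatou's lemma we may assume that $F$ is smooth. Then

$$F(z_\theta)-F(z)=\int_0^\theta\langle\nabla F(z_u),\dot z_u\rangle\,du.$$

Given $z_u$, the integrand is centered Gaussian with variance $|\nabla F(z_u)|^2$. Its $L^q$ norm is therefore at most $b\sqrt q\,\|\sqrt N+|z|\|_q\le Cb\sqrt{qN}$. This proves the first bound. The second follows by taking $\theta=\pi/2$ and conditioning on $z$. ∎

Next we replace the slope by a difference quotient. Fix $0<s\le\frac12$ and define

$$D_j(z)=\frac{g((1+js)z)-g((1+(j-1)s)z)}{s},\qquad j=0,1,2.$$

Differentiability almost everywhere gives no rate at which these quotients converge. The next proposition gives a rate that is independent of the model.

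**Proposition 2.3.** *We have*

$$D_0(z)\le\langle z,p(z)\rangle\le D_1(z)\le\langle z,p((1+s)z)\rangle\le D_2(z), \tag{6}$$

*and $\mathbb E[D_2(z)-D_0(z)]\le CsN^{3/2}$.*

*Proof.* The inequalities (6) follow from Lemma 2.1. Put $\gamma(t)=\mathbb Eg(tz)$ for $\frac12\le t\le2$. This is the integral of $g$ against the density of $\mathcal N(0,t^2I)$. As $g$ grows at most quadratically, we may differentiate the density twice under the integral, which gives

$$\gamma''(t)=t^{-2}\,\mathbb E[g(tz)Q],\qquad Q=(|z|^2-N)^2-3|z|^2+N.$$

The second and fourth central moments of $|z|^2$ are $2N$ and $12N^2+48N$. Hence $\mathbb EQ=0$ and $\|Q\|_2\le CN$. We may therefore center $g(tz)$, and Lemmas 2.1 and 2.2 yield

$$\gamma''(t)\le4\,\|g(tz)-\gamma(t)\|_2\,\|Q\|_2\le CN^{3/2}.$$

Each of $\mathbb E[D_1-D_0]$ and $\mathbb E[D_2-D_1]$ is a second difference of $\gamma$ with step $s$, divided by $s$. It is therefore at most $s\sup\gamma''$. ∎

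We can now prove the main result.

**Theorem 2.4.** *Assume Hypotheses 1–3 and let $0<s\le\frac12$. The estimate (2) satisfies*

$$\mathbb E|\hat L-L|\le C\Bigl(sN^{3/2}+\sqrt{N/s}\Bigr). \tag{7}$$

*Moreover, for $0<\eta\le1$,*

$$\mathbb P\bigl(|\hat L-L|>\eta N\bigr)\le\frac{Cs\sqrt N}{\eta}+Ce^{-c\eta^2sN}, \tag{8}$$

$$\mathbb P\bigl(L>\hat L+\eta N\bigr)\le Ce^{-c\eta^2sN}. \tag{9}$$

*The constants depend only on $K$.*

*Proof.* Put $t=1+s=\sqrt{1+\delta^2}$ and $\theta=\arctan\delta\le\sqrt{3s}$. Then $z+\delta z'=tz_\theta$. With $F(w)=V(\mu+t\Gamma w)$ it follows that

$$\zeta:=V(y')-V(\mu+t\varepsilon)=F(z_\theta)-F(z).$$

By Lemma 2.1, $F$ satisfies the assumption of Lemma 2.2 with $b\le C$. Hence $\|\zeta\|_q\le C\sqrt{sqN}$ for $2\le q\le N$. The definition of $g$ gives

$$\frac2s\bigl(V(\mu+t\varepsilon)-V(y)\bigr)=(2+s)|\varepsilon|^2-2D_1(z).$$

Inserting both identities into (2) and subtracting (4), we obtain $\hat L-L=U+Z$, where

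$$U=2\bigl(D_1(z)-\Omega\bigr),\qquad Z=t\bigl(\operatorname{tr}R-|\varepsilon|^2\bigr)-\frac{2\zeta}{s}.$$

By Proposition 2.3, $U\ge0$ and $\mathbb EU\le CsN^{3/2}$. Applying Lemma 2.2 also to $w\mapsto|\Gamma w|^2$, we get

$$\|Z\|_q\le C\sqrt{qN/s},\qquad 2\le q\le N. \tag{10}$$

This proves (7).

Now take $q=c\eta^2sN$, with $c\le1$ so small that the right-hand side of (10) is at most $\eta N/(2e)$. If $q\ge2$, Markov's inequality gives $\mathbb P(|Z|>\eta N/2)\le e^{-q}$. If $q<2$, the bound $e^{2-q}$ is trivial. Since $U\ge0$, this proves (9). Markov's inequality for $U$ then gives (8). ∎

**Corollary 2.5.** *Assume Hypotheses 1–3. With $s=\min\{\frac12,N^{-2/3}\}$ we have $\mathbb E|\hat L-L|\le CN^{5/6}$. There is also a constant $C_0=C_0(K)$ such that, for $0<\eta\le1$ and $s=\min\{\frac12,C_0\eta^{-2}N^{-1}\log N\}$,*

$$\mathbb P\bigl(|\hat L-L|>\eta N\bigr)\le\frac{C}{\eta^3}\,\frac{\log N}{\sqrt N}. \tag{11}$$

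*Proof.* Substitute into (7) and (8), taking $C_0=1/c$. If the second choice gives $s=\frac12$, then (11) is trivial for large $C$. ∎

This justifies tuning by estimated error. Suppose that $J$ cost functions of the form (1), with different models or model error weights, satisfy the hypotheses with the same $K$. Select the one with the smallest $\hat L$. By a union bound, its true error is within $2\eta N$ of the smallest true error, except with probability $CJ\eta^{-3}\log N/\sqrt N$.

The same tools apply to the randomized finite difference estimate of the kind used in [8, 9], namely

$$\tilde L=|r|^2-\operatorname{tr}R+\frac2\delta\bigl\langle\varepsilon',\hat y(y')-\hat y(y)\bigr\rangle.$$

It is usually motivated by linearization. The next result shows that it is consistent for $N^{-1/2}\ll\delta\ll N^{-1/4}$, whether or not linearization is accurate.

**Theorem 2.6.** *Under the assumptions of Theorem 2.4, the bounds (7) and (8), and hence Corollary 2.5, hold with $\tilde L$ in place of $\hat L$.*

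*Proof.* By (4), it suffices to write $\delta^{-1}\langle\varepsilon',\hat y(y')-\hat y(y)\rangle-\Omega$ as a sum of terms which either have $L^1$ norm at most $CsN^{3/2}$ or satisfy (10). Since $z'=(\delta z_\theta+\dot z_\theta)/t$,

$$\frac1\delta\bigl\langle\varepsilon',\hat y(y')-\hat y(y)\bigr\rangle=\frac1t\langle z_\theta,p(tz_\theta)\rangle+\frac1{t\delta}\langle\dot z_\theta,p(tz_\theta)\rangle-\frac1\delta\langle z',p(z)\rangle.$$

The last two terms are centered Gaussian given $z_\theta$ and $z$, respectively, and they satisfy (10) by Lemma 2.1. Dropping the factor $1/t$ changes the first term by at most $CsN$ in $L^1$. What remains is

$$\bigl[\langle z_\theta,p(tz_\theta)\rangle-D_1(z_\theta)\bigr]+\bigl[D_1(z_\theta)-D_1(z)\bigr]+\bigl[D_1(z)-\Omega\bigr].$$

The outer brackets are controlled by Proposition 2.3. The middle one satisfies (10), by Lemma 2.2 applied to $sD_1$. ∎

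These results cannot be obtained by showing that $L$ concentrates around its mean. To see this, take $R=I$ and $X=\{0,1\}$, with

$$H(0)=0,\qquad H(1)=\sqrt N\,e_1,\qquad P(0)=N/2,\qquad P(1)=0.$$

The minimizer is determined by the sign of $y_1$. For $\mu=0$, the error equals $0$ or $N$ with equal probability. For $\mu=e_1$, its mean is about $0.84N$ when $N$ is large. The distributions of $y$ under these two truths have an overlap independent of $N$. So the expected error cannot be estimated to within $o(N)$, although the error actually incurred can.

## 3. Optimality of the estimate.

The probability in (11) decays slowly. We now show that this is unavoidable, already for smooth problems with a scalar state. The construction uses a random code whose rate is at channel capacity. The estimate (12) below is of a type familiar from coding theory [17].

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $N$ there is a weakly constrained 4DVar problem of the form (1), with scalar state, $f_k=\mathrm{id}$, polynomial observation functions and running costs, and $R=I$, such that every possibly randomized estimate $T$ based on $y$ satisfies*

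$$\sup_{\mu:\,V(\mu)\le2N}\mathbb P\bigl(|T-L|>N/10\bigr)\ge c\,\frac{\log N}{\sqrt N}.$$

*Proof.* Let $M=\lfloor2^{N/2}\rfloor$, and let $S=(a_1,\dots,a_M)$ consist of independent standard normal vectors in $\mathbb R^N$. Denote by $a(y)$ the one nearest to $y$. We draw the truth in two ways. Under $\mathbb P_0$, it is standard normal and independent of $S$. Under $\mathbb P_1$, it is chosen uniformly from $S$.

Let $\varphi_v$ be the density of $\mathcal N(0,vI)$, and put

$$i(a,y)=\log\frac{\varphi_1(y-a)}{\varphi_2(y)}=\frac N2\log2-\frac{|y-a|^2}2+\frac{|y|^2}4.$$

Consider the event

$$G=\{a(y)=\mu,\ i(\mu,y)\le\log M\}.$$

*Step 1: $\mathbb P_1(G)\ge c\log N/\sqrt N$.* By symmetry we may take $\mu=a_1$. Then

$$i(a_1,y)-\frac N2\log2=\tfrac14\bigl(|a_1|^2+2\langle a_1,\varepsilon\rangle-|\varepsilon|^2\bigr).$$

This quadratic form has eigenvalues $\pm\sqrt2/4$, each with multiplicity $N$. It therefore has the law of $\langle z,z'\rangle/\sqrt2$. Conditioning on $z$ shows that its density is at least $c/\sqrt N$ on $[-\sqrt N,\sqrt N]$. Hence the event

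$$G'=\{\log M-\tfrac14\log N\le i(a_1,y)\le\log M\}$$

has probability at least $c\log N/\sqrt N$.

Given $y$, the error $\varepsilon$ has law $\mathcal N(y/2,I/2)$. So $2|\varepsilon|^2$ is the sum of a $\chi^2_{N-1}$ variable and an independent variable, and the conditional density of $i(a_1,y)$ is at most $C/\sqrt N$. Further, the conditional law of $a_1$ has density $e^{i(\cdot,y)}$ with respect to the law of $a_2$. Thus, for every $b\in\mathbb R$,

$$\mathbb P\bigl(i(a_2,y)\ge b\mid y\bigr)=\mathbb E\bigl[e^{-i(a_1,y)}\mathbf 1_{\{i(a_1,y)\ge b\}}\mid y\bigr]\le\frac{Ce^{-b}}{\sqrt N}. \tag{12}$$

The vectors $a_2,\dots,a_M$ are independent of $(a_1,y)$. By (12) with $b=\log M-\frac14\log N$, the conditional probability given $G'$ that one of them is at least as near to $y$ as $a_1$ is at most $CN^{-1/4}$. This proves the claim.

Since $\mathbb P_0(|\mu-a_1|^2>3N)\le e^{-cN}$, we can fix $S$, with distinct entries, such that

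$$\mathbb P_1(G)-\mathbb P_0\bigl(|\mu-a_1|^2>3N\bigr)\ge c\,\frac{\log N}{\sqrt N}. \tag{13}$$

In (13) and from now on, probabilities refer to this fixed $S$.

*Step 2: the assimilation problem.* Take $n=N$, $x_0=0$, and $u_k=x_k-x_{k-1}$. Let $h_k$ be a polynomial whose value at $j=1,\dots,M$ is the $k$th coordinate of $a_j$. For $\Lambda\ge M^2$ put

$$P(\mathbf x)=\Lambda\prod_{j=1}^M(x_1-j)^2+\frac{u_1^2}{\Lambda}+\Lambda\sum_{k=2}^nu_k^2.$$

This problem satisfies Hypotheses 1–4 of [4]. Testing with the constant trajectories $x_k=j$ gives

$$V(y)\le\tfrac12|y-a(y)|^2+M^2/\Lambda. \tag{14}$$

As $\Lambda\to\infty$ with $y$ fixed, minimizers therefore approach the set of these constant trajectories. By (14), $\hat y(y)\to a(y)$ whenever the nearest vector is unique, which is the case for almost every $y$. We fix $\Lambda$ so large that $\mathbb P_1(|\hat y-a(y)|>1)\le1/N$.

By (14), the condition $V(\mu)\le2N$ always holds under $\mathbb P_1$. Under $\mathbb P_0$ it holds if $|\mu-a_1|^2\le3N$.

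*Step 3: comparison of the two truths.* Under $\mathbb P_1$ we have $L\le1$ on $G$, except with probability $1/N$. Under $\mathbb P_0$, the conditional law of $\mu$ given $y$ is $\mathcal N(y/2,I/2)$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Hence

$$\mathbb P_0(L<N/4)\le\mathbb P(\chi^2_N<N/2)\le e^{-cN}.$$

On the other hand, the measure $\mathbb P_1(G,\ y\in\cdot)$ has density

$$M^{-1}\varphi_1(y-a(y))\,\mathbf 1_{\{i(a(y),y)\le\log M\}}\le\varphi_2(y),$$

and $\varphi_2$ is the density of $y$ under $\mathbb P_0$. Consequently,

$$\mathbb P_1(G,\ T>N/8)+\mathbb P_0(T\le N/8)\ge\mathbb P_1(G).$$

Let $W$ be the event that $|T-L|>N/10$ and $V(\mu)\le2N$. For $N>40$, each of the two events on the left implies $W$, up to the exceptions just listed. With (13) we obtain

$$\mathbb P_1(W)+\mathbb P_0(W)\ge c\,\frac{\log N}{\sqrt N}-\frac1N-e^{-cN}.$$

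Both probabilities on the left are bounded by the supremum in the theorem. ∎

For fixed $K\ge2$ and $\eta\le1/10$, Corollary 2.5 and Theorem 3.1 together show that the best possible worst case failure probability is of exact order $\log N/\sqrt N$. We do not claim that the dependence on $\eta$, or the exponent $5/6$, is optimal.

## 4. Examples.

We now compare (2) with the classical estimate. Take $R=I$, so that Stein's formula reads

$$L_0=|r|^2-N+2\operatorname{tr}\mathrm D\hat y(y).$$

By Lemma 2.1, $\hat y$ is a subgradient of a convex function. Hence $\hat y_i$ is nondecreasing in $y_i$, and by Alexandrov's theorem $\mathrm D\hat y$ exists almost everywhere and is symmetric and nonnegative definite. So $L_0$ is defined with probability one.

Let $\varphi$ be the standard normal density on $\mathbb R$. With the other observations held fixed, integration by parts in $y_i$ gives

$$\int(y_i-\mu_i)\,\hat y_i\,\varphi(y_i-\mu_i)\,dy_i=\int\varphi(y_i-\mu_i)\,d\hat y_i. \tag{15}$$

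The Stieltjes measure $d\hat y_i$ is nonnegative, and $L_0$ accounts only for its absolutely continuous part. By (4), therefore,

$$\mathbb E(L-L_0)\ge2\sum_{i=1}^N\mathbb E\sum_{v}\varphi(v-\mu_i)\cdot(\text{jump of }\hat y_i\text{ at }y_i=v). \tag{16}$$

In the examples, constants may depend on the model but not on the window length $n$.

**A weakly constrained example.** Consider a directly observed scalar model with a fixed initial condition $x_0$ and $\beta>0$:

$$A(\mathbf x;y)=\frac12\sum_{k=1}^n(y_k-x_k)^2+\frac\beta2\sum_{k=1}^n\bigl(x_k-f(x_{k-1})\bigr)^2.$$

**Proposition 4.1.** *Let $f$ be bounded, nonconstant, and twice continuously differentiable, and let $(\mu_k)_{k\ge1}$ be bounded. Then Hypothesis 3 holds uniformly in $n$, but $\mathbb E(L-L_0)\ge c(n-1)$ for some $c>0$.*

*Proof.* Testing with $x_k=\mu_k$ gives Hypothesis 3. Let $\mathbf x$ be a minimizer and put $x_{n+1}=0$. As a function of $x_k$ alone, the cost is a parabola with vertex $(y_k+\beta f(x_{k-1}))/(1+\beta)$, plus a term whose oscillation is at most $C(1+|x_{k+1}|)$. Comparison with the vertex gives

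$$\Bigl|x_k-\frac{y_k}{1+\beta}\Bigr|\le C\bigl(1+|x_{k+1}|^{1/2}\bigr). \tag{17}$$

Thus $|x_k|\le|y_k|+C+\frac12|x_{k+1}|$. Iterating, we get $|x_k|\le C+Y_k$, where $Y_k=\sum_{j=k}^n2^{k-j}|y_j|$ has bounded expectation.

A bounded nonconstant function is not concave. So $f''$ is bounded below by a positive constant on some compact interval $I_0$ of positive length. Fix $k<n$, and consider the event

$$Y_{k+2}\le C_1,\qquad C_2\le y_{k+1}\le C_2+1.$$

It does not involve $y_k$. For large $C_1$ and any fixed $C_2$, its probability is bounded below uniformly in $k$ and $n$. On this event, (17) gives $x_{k+1}=C_2/(1+\beta)+O(1)$, uniformly in $C_2$ and $y_k$.

The second derivative of the cost with respect to $x_k$ is

$$1+\beta+\beta f'(x_k)^2-\beta\bigl(x_{k+1}-f(x_k)\bigr)f''(x_k).$$

Fix $C_2$ so large that this is negative for $x_k\in I_0$. Then the minimizer has $x_k\notin I_0$, whatever the value of $y_k$. By (17), there is a $C_3$ such that $x_k$ lies below $I_0$ for $y_k=-C_3$ and above $I_0$ for $y_k=C_3$. The monotone function $y_k\mapsto\hat y_k=x_k$ must therefore jump across $I_0$ somewhere in $[-C_3,C_3]$. Each $k<n$ thus contributes at least a fixed positive amount to (16). ∎

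**A chaotic example.** Under the strong constraint, the classical estimate can miss almost all of the degrees of freedom. Take the doubling map on $X=\mathbb R/\mathbb Z$, with $P=0$ and

$$H(x)=\bigl(h(2^kx)\bigr)_{k=0}^{n-1},\qquad h(x)=\rho\,(\cos2\pi x,\sin2\pi x),\qquad\rho>0.$$

Let the truth be an exact orbit, $\mu=H(x^\circ)$, so that $V(\mu)=0$ and $N=2n$. It is known that chaotic models can fit noise, and that Gaussian noise cannot be removed from typical hyperbolic orbits [10, 12]. The point here is that the influence matrix does not detect this.

**Proposition 4.2.** *For every $\rho>0$ there is a $c>0$ such that, for all $x^\circ$ and all large $n$,*

$$\mathbb E\operatorname{tr}\mathrm D\hat y\le2\rho,\qquad \mathbb EL\ge cn,\qquad \mathbb EL_0\le-cn.$$

*Proof.* The map $\hat y$ takes values in the embedded curve $H(X)$. Almost everywhere, $\mathrm D\hat y$ is therefore a nonnegative multiple of $vv^T$, where $v=H'(x^*)$. The $k$th block of $v$ has norm $2\pi\rho\,2^k$, so the trace is at most $4/3$ times the trace of the last diagonal block. By (15), the latter has expectation at most $\mathbb E\langle\varepsilon_{n-1},\hat y_{n-1}\rangle\le\sqrt2\rho$. This proves the first claim.

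Next we bound $g(z)$ from below. Fix an integer $m$, and test (5) with

$$x=x^\circ+\sum_{1\le j\le n/m}b_j2^{-jm},\qquad b_j\in\{0,1\}.$$

For $k\ge m\lfloor n/m\rfloor$ this orbit agrees with the true one. On the block $(j-1)m\le k<jm$,

$$2^kx=2^kx^\circ+b_j2^{k-jm}+O(2^{k-jm-m})\pmod1.$$

Let $\Delta_j$ have entries $h(2^kx^\circ+2^{k-jm})-h(2^kx^\circ)$ on this block and vanish elsewhere. Then $2\rho\le|\Delta_j|\le C$, with $C$ independent of $m$. The block contributes $b_jg_j$ to (5), where

$$g_j=\langle\varepsilon,\Delta_j\rangle-\tfrac12|\Delta_j|^2,$$

up to an error of at most $C2^{-m}\sum_k2^{k-jm}(1+|\varepsilon_k|)$, the sum being over the block. This error has mean at most $C2^{-m}$, whereas $\mathbb E\max\{g_j,0\}$ is bounded below independently of $m$. Choose $b_j=1$ exactly when $g_j>0$, and take $m$ large. We obtain $\mathbb Eg(z)\ge cn$ for large $n$.

Since $|r|^2=|\varepsilon|^2-2g(z)$, it follows that $\mathbb EL_0\le-2cn+4\rho$. Finally, $g(z)\le\Omega\le|\varepsilon|\sqrt L$, and so $\mathbb EL\ge(\mathbb Eg(z))^2/N$. ∎

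The classical estimate of a squared error thus has a negative mean of order $n$, while Theorem 2.4 applies with $K=0$. The proof also shows that $\mathbb E\,2V(y)\le N-cn$. The customary consistency check $2V(y)\approx N$ (see [14]) therefore fails on long windows, although the model and the error statistics are exactly right.

## 5. Discussion of general assimilation schemes.

The minimizations in (2) need not be exact. Suppose that each returns a trajectory whose cost is within $\tau$ of the global minimum. By (5), the value of $\Omega$ for the first trajectory lies in $[D_0-\tau/s,\,D_1+\tau/s]$. The bounds (7)–(9) then persist with an additional error of $4\tau/s$.

Local minimizers, ensemble filters, and learned schemes need not come close to a global minimum. The error of such a scheme can still be measured in principle. The proof uses a weak additional observation, a device known from work on overlap concentration in Bayesian inference (see, e.g., [1]). Here that observation appears only in the proof, and the estimate depends on $y$ alone.

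**Theorem 5.1.** *Assume Hypothesis 2. Let $\hat y:\mathbb R^N\to\mathbb R^N$ be any Borel map, and put $r=y-\hat y(y)$ and $L=|\hat y(y)-\mu|^2$. For every $0<\eta\le1$ there is a Borel function $T$ such that, for all $\mu\in\mathbb R^N$,*

$$\mathbb P\Bigl(|T(y)-L|>\eta\bigl(N+\sqrt N\,|r|\bigr)\Bigr)\le\frac{C}{\eta^4}\,\frac{\log N}{\sqrt N},$$

*where $C$ is an absolute constant.*

*Proof.* Write $w=\Gamma^{-1}y=\nu+z$, with $\nu=\Gamma^{-1}\mu$. Let $v(w)=\Gamma r/|r|$, and put $v=0$ where $r=0$. Then $|v|\le1$ and

$$L=|r|^2+|\varepsilon|^2-2|r|\langle z,v\rangle.$$

Put $\kappa=\eta\sqrt N/4$ and $\ell(u)=\max\{|u|-\kappa,0\}^2$. We will find a Borel function $\alpha$ such that

$$\mathbb E\,\ell\bigl(\alpha(w)-\langle z,v(w)\rangle\bigr)\le C\eta^{-2}\sqrt N\log N\qquad\text{for all }\nu. \tag{18}$$

This suffices. By (18), $|\alpha-\langle z,v\rangle|\le2\kappa$ except with probability $C\eta^{-4}\log N/\sqrt N$. By Chebyshev's inequality, $\bigl||\varepsilon|^2-\operatorname{tr}R\bigr|\le\eta N$ except with probability $2/(\eta^2N)$. So we can take $T=|r|^2+\operatorname{tr}R-2|r|\alpha(w)$.

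Set $q=2+\log N$ and $s=4e^2q/\kappa^2$. We may assume that $s\le1/(2\sqrt N)$, since otherwise the theorem is trivial for large $C$.

*Step 1: a random truth.* Let $\nu$ be drawn from a distribution with finite support, independently of $z$ and $z'$. Introduce the additional observation $w'=\nu+z'/\sqrt s$, and put

$$m=\mathbb E[\nu\mid w],\qquad m'=\mathbb E[\nu\mid w,w'].$$

The statistic $(w+sw')/(1+s)$ is sufficient for $\nu$. It equals $\nu+u$, where $u\sim\mathcal N(0,I/(1+s))$ is independent of $\nu$. Hence $m'=\Phi(\nu+u)$ for some function $\Phi$.

Let $\lambda$ be the density of the law of $z$ with respect to that of $u$. Since $m$ is the best mean square estimate based on $w$,

$$\begin{aligned}
\mathbb E|m'-m|^2&=\mathbb E|\nu-m|^2-\mathbb E|\nu-m'|^2\\
&\le\mathbb E|\nu-\Phi(\nu+z)|^2-\mathbb E|\nu-\Phi(\nu+u)|^2\\
&=\mathbb E\bigl[|\nu-m'|^2(\lambda(u)-1)\bigr].
\end{aligned}$$

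A Gaussian integral gives

$$\mathbb E(\lambda(u)-1)^2=(1-s^2)^{-N/2}-1\le Cs^2N.$$

Also $m'-\nu=u-\mathbb E[u\mid\nu+u]$, so that $\mathbb E|\nu-m'|^4\le16\,\mathbb E|u|^4\le CN^2$. The Cauchy–Schwarz inequality now yields

$$\mathbb E|m'-m|^2\le CsN^{3/2}. \tag{19}$$

Next put $\xi=\langle z',v(w)\rangle$. Given $w$, this is centered Gaussian with variance at most one. We have

$$\langle m'-\nu,v\rangle=s^{-1/2}\bigl(\xi-\mathbb E[\xi\mid w,w']\bigr),$$

and so $\|\langle m'-\nu,v\rangle\|_q\le2\sqrt{q/s}=\kappa/e$. As $\ell(x)\le\kappa^{2-q}|x|^q$, it follows that

$$\mathbb E\,\ell\bigl(\langle\nu-m',v\rangle\bigr)\le\kappa^2e^{-q}\le1. \tag{20}$$

The rule $\alpha=\langle w-m,v\rangle$ depends only on $w$, and its error is

$$\alpha-\langle z,v\rangle=\langle m'-m,v\rangle+\langle\nu-m',v\rangle.$$

We have $\ell(x_1+x_2)\le2x_1^2+2\ell(x_2)$. By (19) and (20), the average loss of this rule is therefore at most

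$$B:=CsN^{3/2}+2\le C\eta^{-2}\sqrt N\log N.$$

This bound does not depend on the distribution of $\nu$.

*Step 2: all truths at once.* We use the standard minimax argument. Call the left-hand side of (18) the risk of $\alpha$ at $\nu$. For a finite set $F\subset\mathbb R^N$, consider the vectors in $\mathbb R^F$ which dominate the risks of some rule. They form a convex set, because $\ell$ is convex. If this set did not meet $(-\infty,2B)^F$, a separating hyperplane would provide a distribution on $F$ under which every rule has average loss at least $2B$. This contradicts Step 1. So some rule $\alpha_F$ has risk below $2B$ throughout $F$.

Let $F$ increase to $\mathbb Q^N$ along a sequence. The risk bound at one fixed point shows that the $\alpha_F$ are bounded in $L^2$ on every ball. A subsequence converges weakly on every ball to a Borel function $\alpha$. The risk integral over a ball is convex and continuous on $L^2$, and hence weakly lower semicontinuous. Letting the balls grow, we find that $\alpha$ has risk at most $2B$ at every rational $\nu$. Fatou's lemma extends the bound to all $\nu$, which proves (18). ∎

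In the problems of Theorem 3.1 we have $|r|\le4\sqrt N$ except with exponentially small probability, by (3). So the order $\log N/\sqrt N$ in Theorem 5.1 is also optimal, for $\eta\le1/50$.

The upper bounds make no use of the dynamics. Theorem 2.4 therefore applies equally to other nonconvex least squares problems satisfying Hypotheses 1–3, such as best subset regression with an arbitrary design. It may be compared with Chatterjee's theorem [7] that the error of least squares over a convex set concentrates. Without convexity the error need not concentrate, but it can still be measured.

All of our results concern the error in observation space, and they rely on Gaussian observation errors with known covariance. Statements about unobserved components of the state would require an observability assumption in addition. We do not know whether the estimate in Theorem 5.1 can be computed from a moderate number of runs of the scheme.
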